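# THE SHARP DEPTH–BREADTH TRADE-OFF OF NUISANCE REGENERATION IN CONFORMAL PREDICTION UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly robust calibration under covariate shift has a coverage error governed by the product of two nuisance errors. Recent methods try to escape this product by refitting the nuisance models many times. We determine how much refitting can achieve. Let two black-box learners have complexities $L\le L'$ and errors $\delta=\sqrt{L/n}$ and $\varepsilon=\sqrt{L'/n}$. Allow $r$ adaptive rounds of $M$ parallel refits, with $M$ at least a fixed power of $n$, and put $\Lambda=1+L/\log M$. Above the statistical floor $n^{-1/2}+\delta^2$, the minimax coverage error is of order $\delta\varepsilon r^{-1/2}$ up to depth $\sqrt\Lambda$. It is then $\delta\varepsilon\Lambda^{1/2}r^{-3/2}$ up to depth of order $\Lambda$, where it drops abruptly to the floor. The bounds match up to constants, and the lower bound allows arbitrary training objectives. In particular, a single round of regeneration cannot improve the worst-case rate of one doubly robust fit unless it uses exponentially many refits.

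## 1 INTRODUCTION

Under covariate shift, a conformal threshold must be learned from source labels and used in a target population. Weighted conformal prediction does this with the density ratio (Tibshirani et al., 2019). Doubly robust prediction (DRP) adds a model for the conditional score distribution, so that its bias is a product of two estimation errors (Yang et al., 2024). For closely related functionals, this product cannot be improved using only one pair of fits and bounds on their errors (Balakrishnan et al., 2023).

Two lines of work go beyond one pair of fits. The first *regenerates* them. Doubly propagated calibration (DPC; Anonymous, 2026) refits both models on random subsamples, tilts each set of weights, and reports the union of the resulting sets. Zheng et al. (2025) and Heng et al. (2026) use related unions for confidence intervals. The guarantee for DPC assumes a lower bound on the probability that a run succeeds, and it does not bound overcoverage.

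The second line balances the weights against the learner's *entire class*. Gu et al. (2026) and Gu (2026) show that this replaces the product by the square of the smaller stochastic error. Hu and Simchi-Levi (2026) complete the minimax theory for partial linear models. These results give the statistician the class itself, with no limit on how it is searched.

We ask when regeneration, which sees a class only through fitted models, can reach the second benchmark. Its two resources are *breadth*, the number $M$ of refits run in parallel, and *depth*, the number $r$ of rounds in which new refits can react to earlier ones. For $M\ge n^{10}$, we prove that the optimal coverage error is of order

$$
\frac1{\sqrt n}+\delta^2+\delta\varepsilon\times
\begin{cases}
r^{-1/2}, & r\lesssim\sqrt\Lambda,\\
\Lambda^{1/2}r^{-3/2}, & \sqrt\Lambda\lesssim r\le\Lambda/1000,\\
0, & r\ge18\Lambda ,
\end{cases}
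\tag{1}
$$

where the first two cases require $r\le\Lambda/1000$. In the first regime, extra breadth does not change the rate. In the second, it accelerates convergence. In the third, a median of calibrations removes the product term altogether.

The first two exponents have a precedent in parallel convex optimization. Following Nemirovski (1994), Bubeck et al. (2019) showed that polynomially many parallel gradient queries do not help below depth about $\sqrt d$ in dimension $d$. They also gave an algorithm with error about $\sqrt d\,r^{-3/2}$. Karbasi and Larsen (2024) study related limits on parallel boosting. Our lower bound concerns the statistical accuracy of a single number. It permits any objective, with no convexity or additivity, and it matches the upper bound in the accelerated regime as well.

## 2 Notation and Background

Fix a score $R=R(X,Y)$ and the nested sets $\mathcal C_\theta(x)=\{y:R(x,y)\le\theta\}$. We observe $n\ge2$ i.i.d. source pairs $(X,R)$ and, independently, $n$ i.i.d. target covariates. The covariate space is an infinite standard Borel space. Write $w^\star$ for the target-to-source density ratio and $m^\star(\theta,x)=\mathbb P(R\le\theta\mid X=x)$. The target coverage of $\mathcal C_\theta$ is

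$$F(\theta)=\mathbb E_{\rm tar}[m^\star(\theta,X)].$$

**Assumption 2.1.** The law of $R$ given $X$ is common to both domains. There is a class $\mathcal W\ni w^\star$ of $[0,B]$-valued functions, and a class $\mathcal M\ni m^\star$ of conditional CDFs with Lebesgue densities. They satisfy $\log|\mathcal W|\le L_w$ and $\log|\mathcal M|\le L_m$, where $L_w,L_m\in[1,n]$.

An *instance* consists of the two laws and the two classes. Fix $B\ge2$, $\alpha\in(0,1)$ and $\beta\in(0,1/3)$. Constants $c,C$ depend only on these three numbers and may change between lines. Put $L=\min(L_w,L_m)$, $L'=\max(L_w,L_m)$, and

$$
\delta=\sqrt{L/n},\qquad \varepsilon=\sqrt{L'/n},\qquad \Lambda=1+\frac{L}{\log M},\qquad g(r)=\min\{r^{-1/2},\,\Lambda^{1/2}r^{-3/2}\}.
$$

We call the learner of complexity $L$ *simple* and the other *complex*.

### 2.1 Black-Box Refitting

A *refit* gives one learner an objective, meaning an extended-real function of a candidate nuisance function. The learner returns a minimizer over its class. Ties are broken by a fixed total order that does not depend on the instance.

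An $(r,M)$-*procedure* makes at most $M$ refits in each of $r$ rounds and outputs a threshold $\widehat\theta$. The objectives in a round may depend on the data, on independent randomization, and on the functions returned in earlier rounds. The procedure knows $L_w,L_m,B$, can evaluate returned functions anywhere, and has unlimited computation. It has no other access to the classes.

Let $\mathcal E(r,M)$ be the infimum of those $e$ for which some $(r,M)$-procedure satisfies, on every instance,

$$\mathbb P\{1-\alpha\le F(\widehat\theta)\le1-\alpha+e\}\ge1-\beta .$$

The first inequality expresses robustness and the second efficiency. If the target score density is bounded above and below on the relevant range, coverage error is proportional to the distance from the oracle threshold.

### 2.2 Existing Methods as Refitting Procedures

Suppose the learners are exact minimizers. Then DRP is a $(1,2)$-procedure. DPC also has depth one, because all its subsamples can be drawn before any model is fitted, and its tilting and union steps require no refits. Fitting a pilot and then refitting on perturbed responses, as in Zheng et al. (2025), has depth two.

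## 3 The Proposed Approach: Sequentially Regenerated Calibration (SRC)

SRC directs each round of refits at the imbalance left by earlier rounds. It uses a tolerance $\tau$ and a grid spacing $\eta$, which are chosen in Appendix B.3.

### 3.1 Step 1: Fit Pilots and Choose Candidate Thresholds

Split each sample into four folds of size $k=\lfloor n/4\rfloor$. A *mixed sample* from a fold is formed by tossing fair coins $T_i$ and taking the $i$th target covariate if $T_i=1$, and the $i$th source covariate otherwise. Thus $\mathbb P(T=1\mid X)=w^\star/(1+w^\star)$.

In round one, use fold 1 to fit $\widehat m$ by maximum likelihood on the source scores and $\widehat w$ by maximum likelihood on the mixed sample. For each threshold $\theta$, define the following objects.

| | $L_m\le L_w$ | $L_w<L_m$ |
|---|---|---|
| Regression class $\mathcal F$ | $\{m(\theta,\cdot):m\in\mathcal M\}$ | $\{w/(1+w):w\in\mathcal W\}$ |
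| $(U_i,V_i)$, fold 3 | source $(X,\mathbf 1\{R\le\theta\})$ | mixed $(X,T)$ |
| $(U_i',Z_i)$, fold 4 | target $(X,1)$ | source $(X,(1+\widehat w(X))^2\mathbf 1\{R\le\theta\})$ |
| Ideal weights $a^\star$ | $w^\star$ | $2(1+\widehat w)m^\star(\theta,\cdot)$ |
| Pilot weights $a^0$ | $\widehat w$ | $2(1+\widehat w)\widehat m(\theta,\cdot)$ |
| Pilot coverage $G_0(\theta)$ | $\mathbb E_{\rm tar}[\widehat m(\theta,X)]$ | $\mathbb E_{\rm src}[\widehat w(X)\mathbf 1\{R\le\theta\}]$ |

Let $G$ be the empirical version of $G_0$ on fold 2. The candidate thresholds are

$$\theta_j=\inf\{\theta:G(\theta)\ge j\eta\},\qquad 1\le j\le J=\lfloor(1-\alpha/2)/\eta\rfloor .$$

### 3.2 Step 2: Regenerate and Rebalance

This step runs in parallel for all candidate thresholds and never uses the responses $V_i$.

Let $f^\star,\widehat f\in\mathcal F$ correspond to the truth and the pilot. Put $\mathcal H=\mathcal F-\widehat f$ and $h^\star=f^\star-\widehat f$. Identify weight functions with their values at $U_1,\dots,U_k$. Write $\langle a,h\rangle=k^{-1}\sum_ia_ih(U_i)$, with associated norm $\|\cdot\|$, and define

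$$
D_a(h)=\frac1k\sum_iZ_ih(U_i')-\langle a,h\rangle,\qquad |h|^2=\frac1k\sum_i\{h(U_i)^2+h(U_i')^2\}.
$$

With $\lambda=\tau/\delta^2$, the worst penalized imbalance at $q\in\mathbb R^k$ is

$$\Phi(q)=\max_{h\in\mathcal H,\ \sigma=\pm1}\{\sigma D_q(h)-\lambda|h|^2\}.$$

This type of criterion is due to Gu et al. (2026). Its cross-sample form in the right column of the table follows Gu (2026).

Two least-squares refits of the simple learner find a maximizer $(h_q,\sigma_q)$. Indeed, completing the square gives the pseudo-responses $\widehat f(U_i)-\sigma q_i/(2\lambda)$ and $\widehat f(U_i')+\sigma Z_i/(2\lambda)$. The maximizer supplies the constraint

$$S(q)=\{a:\sigma_qD_a(h_q)\le(\tau+\lambda|h_q|^2)/2\}.$$

To *project* onto constraints means to take the nearest point of $[0,A]^k$ satisfying them, where $A=2(1+B)$.

Put $\bar\varepsilon=C_1\varepsilon$, with $C_1$ from Proposition A.1, and $\kappa=(\bar\varepsilon\delta/\tau)^2$. Let $N=\lfloor M/n\rfloor$. If $\kappa\le1$, return $a^0$ without refitting. Otherwise use one of three schedules.

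**Schedule I (plain).** Start at $z=a^0$. While $\Phi(z)>\tau$, replace $z$ by its projection onto $S(z)$. Return $z$.

**Schedule II (accelerated).** Start at $x=z=a^0$. For $s=\lceil\log_4\kappa\rceil,\dots,0$, put

$$b_s=\frac{2^s\tau}{4\delta\sqrt\Lambda},\qquad T_s=\Big\lceil\max\{4,(4\sqrt2\,\bar\varepsilon/b_s)^{2/3}\}\Big\rceil,$$

and repeat the following round $T_s$ times.

1. Draw $N$ independent points $q=y+2^s\lambda\xi$. Here $y$ is uniform on $n+1$ equally spaced points of the segment $[x,z]$, and $\xi\sim\mathcal N(0,I_k)$.
2. Let $z'$ be the projection of $z$ onto all $N$ constraints $S(q)$.
3. With $t=\min\{1,b_s/\|z'-z\|\}$, replace $(x,z)$ by $((1-t)x+tz',\,z')$.

Return $x$. The two sequences resemble an accelerated level method (Lan, 2015). Reusing Gaussian queries at nearby points is an idea of Bubeck et al. (2019) and Carmon et al. (2023).

**Schedule III (reweighted).** Let $\bar h$ be the $2k$ sample values of $h$, rounded to the nearest multiples of $1/n$. These vectors lie in a known finite set. For a vector $v$ in that set, let $\bar S(v)=\{a:|D_a(v)|\le\tau+|v|^2\}$. In rounds $t=1,\dots,T=\lceil16\Lambda\rceil$, put

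$$W_t(v)=M^{\#\{u<t\,:\,a_u\notin\bar S(v)\}/2}.$$

Make $N$ refits with objective $E_{\bar h}/W_t(\bar h)$, drawing fresh independent standard exponentials $(E_v)$ for each refit. Let $a_t$ be the projection of $a^0$ onto the returned constraints $\bar S(\bar h)$. Return the list $a_1,\dots,a_T$.

This reweighting is Clarkson's (1995), with the large multiplier of Assadi et al. (2019). We stop it early, because calibration does not need any single vector to satisfy every constraint.

### 3.3 Step 3: Take the Median of the Candidate Calibrations

Let $\widehat F_j$ be a median, over the vectors $a$ returned at $\theta_j$, of

$$G(\theta_j)+\frac1k\sum_ia_i\{V_i-\widehat f(U_i)\}.\tag{2}$$

One successful candidate protects a union against undercoverage. A majority of successful candidates protects a median in both directions.

**Algorithm 1 (SRC).**

1. Fit the pilots and form $\theta_1,\dots,\theta_J$.
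2. Run one schedule at all thresholds in parallel.
3. Return the first $\theta_j$ with $\widehat F_j\ge1-\alpha+\eta$. Return $+\infty$ if there is none, if a step is undefined, or if the budget would be exceeded.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $M\ge n^{10}$. For every $r\ge1$,*

$$\mathcal E(r,M)\le C\{n^{-1/2}+\delta^2+\delta\varepsilon\,g(r)\}.$$

*SRC attains this bound using only least-squares refits after the pilots. If $r\ge18\Lambda$, SRC with Schedule III attains*

$$\mathcal E(r,M)\le C\{n^{-1/2}+\delta^2\}.$$

The proof is in Appendix B.

## 4 The Limits of Regeneration

**Theorem 4.1.** *Let $M\ge n^{10}$. For every $(r,M)$-procedure, there is an instance satisfying Assumption 2.1 on which, with probability at least $1/3$,*

$$|F(\widehat\theta)-(1-\alpha)|\ge c\big[n^{-1/2}+\delta^2+\delta\varepsilon\,g(r)\mathbf 1\{r\le\Lambda/1000\}\big].$$

*In this instance, the density ratio and the conditional score densities on $[0,1]$ lie in $[1/2,3/2]$.*

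The proof is in Appendix C. Theorems 3.1 and 4.1 together give (1). A procedure with smaller breadth is also an $(r,n^{10})$-procedure, so the lower bound for $M=n^{10}$ applies to it.

**Corollary 4.1.** *If $n^{10}\le M\le e^{L/1000}$, then $\mathcal E(1,M)\asymp n^{-1/2}+\delta\varepsilon$.*

This is the rate of a single doubly robust fit. In this range, no choice of subsampling rate, tilting features or aggregation rule gives DPC a better worst-case rate. The corollary is consistent with Theorem 3.1 of Anonymous (2026), which is one-sided and assumes a success probability.

**Corollary 4.2.** *Suppose $L\le\sqrt n$ and $M\ge n^{10}$, and put $\kappa_n=L_wL_m/n$. The depth that is necessary and sufficient for $\mathcal E(r,M)=O(n^{-1/2})$ is of order*

$$1+\min\{\kappa_n,\ (\kappa_n\Lambda)^{1/3},\ \Lambda\}.$$

Both corollaries follow by substitution, using $\delta\varepsilon=\sqrt{\kappa_n/n}$ for the second.

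For example, take $L=\sqrt n$ and $L'=n$. With polynomial breadth, root-$n$ calibration takes depth of order $(n/\log n)^{1/3}$. Bounded depth suffices if and only if $\log M\gtrsim\sqrt n$.

## 5 Discussion

Parallel regeneration improves on DRP's worst-case rate only when it is exponentially broad. Sequential regeneration improves on it steadily, at the rates in (1).

The same proofs give (1) for estimating $F(\theta)$ at a fixed $\theta\in(0,1)$. This is the target mean of a binary outcome that is missing at random, so the trade-off is not specific to prediction sets.

The results are worst-case statements for finite, correctly specified classes and exact minimizers. They do not exclude gains for particular learners, and the constants are not optimized in $B$. The final transition is located only up to a constant factor in depth. We do not determine the full trade-off for $M<n^{10}$, or whether least-squares refits can replace the non-additive objective of Schedule III.

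## A THEORY FOR THE DEPTH–BREADTH TRADE-OFF

### A.1 Attaining Balance

Set $\theta_0=-\infty$ and $j^\star=\min\{j:F(\theta_j)\ge1-\alpha\}$.

**Proposition A.1.** *There are constants $C_1,C_2\ge1$ and $c_0>0$ with the following property. Put $\tau_0=C_1(\delta^2+n^{-1/2})$ and suppose $C_2\tau_0\le\eta\le c_0$. There is an event $\mathcal G$ of probability at least $1-\beta/2$, determined by folds 1, 2, 4 and the $U_i$, on which:*

*(a) $\sup|G-G_0|\le\tau_0$, $\ j^\star+6\le J$, and $\eta/4\le F(\theta_j)-F(\theta_{j-1})\le4\eta$ for $1\le j\le J$;*

*(b) at every candidate threshold, $|h^\star|\le C_1\delta$ and $\|a^0-a^\star\|\le\bar\varepsilon$;*

*(c) at every candidate threshold, $|D_{a^\star}(h)|\le(\tau_0+|h|^2)/2$ for all $h\in\mathcal H$.*

The hypothesis implies $J\le\sqrt n$. By decreasing $c_0$, we may also assume that $n$ exceeds any required constant.

**Proposition A.2.** *Let $\tau\ge\tau_0$, and condition on data in $\mathcal G$. At each threshold, with probability at least $1-Cn^{-2}$, at least three quarters of the returned vectors satisfy*

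$$|D_a(h^\star)|\le C\tau.\tag{3}$$

*No rounds are used if $\kappa\le1$. Otherwise Schedules I, II and III use at most $2\kappa$, $C(\kappa\Lambda)^{1/3}$ and $\lceil16\Lambda\rceil$ rounds, respectively.*

### A.2 Hiding the True Nuisance Functions

Let the source covariate $(u,v)$ be uniform on $\{1,\dots,D\}\times\{\pm1\}$. We call $u$ its *cell*. Represent candidates by functions $b_w,b_m$ from cells to $[-1/2,1/2]$, through

$$w(u,v)=1+vb_w(u),\qquad m(\theta,(u,v))=\theta+vb_m(u)\min(\theta,1-\theta),\quad0\le\theta\le1 .$$

Off these $2D$ points, all candidates equal a fixed default. Then

$$F(\theta)=\theta+\min(\theta,1-\theta)\,\Delta,\qquad \Delta=D^{-1}\sum_ub_w(u)b_m(u).\tag{4}$$

The *mark* of a target observation is $v$. The mark of a source observation is $v\,\mathrm{sign}(1/2-R)$. In both samples the cells are uniform, and the marks have conditional means $b_w(u)$ and $b_m(u)$, respectively. Given cells and marks, the rest of the data has a fixed law, so we treat it as internal randomization.

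We let $D\to\infty$ with everything else fixed, and condition on $2n$ distinct observed cells. This event is independent of the instance and has probability tending to one.

Suppose $r\le\Lambda/1000$ and $K:=r+1\le L'/L$. Then $L\ge256K\log M$. Put

$$d=\frac\delta{10},\qquad d'=\frac\varepsilon{10},\qquad\rho=\frac1{512}\min\Big\{1,\frac{\sqrt{L/\log M}}K\Big\},\qquad\Gamma=\frac{\sqrt L}{4K},$$

$$y_j=\frac{\sqrt L}4+(K-j)\Gamma,\qquad N_j=\lfloor e^{y_j^2}\rfloor,\qquad N'=\lfloor e^{L'/(2K)}\rfloor .$$

A *cloud* has a uniform center $\psi\in\{\pm1\}^D$ and members $\phi\in\{\pm1\}^D$. Given the center, all member coordinates are independent, with $\mathbb E[\phi(u)\mid\psi]=\rho\psi(u)$.

For each *slot* $j\le K$, independently draw $N'$ clouds with $N_j$ members each. Declare a uniformly chosen one *active*, and call its center $\psi_j$. Define

$$H(v_1,\dots,v_K)=\operatorname{Im}\prod_{j=1}^K(\cos\omega+\mathrm iv_j\sin\omega),\qquad\omega=K^{-1/2}.$$

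On $[-1,1]^K$, this function is symmetric and affine in each argument, with $|H|\le1$ and $|\partial_jH|\le\omega$.

The two classes are as follows.

- The simple class consists of $\pm d\phi$, where $\phi$ is a member of an active cloud.
- The complex class consists of $d'H(v_1,\dots,v_K)$, evaluated cellwise. Each $v_j$ is a center, or $\rho$ times a member, of any cloud in slot $j$.

Their sizes are at most $2Ke^{L/4}\le e^L$ and $\{N'(e^{L/4}+1)\}^K\le e^{L'}$. *Deleting* a cloud means forming the classes without it.

In the *reference experiment*, the simple nuisance's marks are independent fair signs, and the complex nuisance's marks have mean $d'H(\psi_1,\dots,\psi_K)$. This experiment is only a device for the proof and need not satisfy Assumption 2.1.

**Proposition A.3.** *In the reference experiment, with probability at least $0.99$, every function returned to an $(r,M)$-procedure remains in its class after the active cloud of slot $K$ is deleted.*

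Each active cloud screens the smaller ones behind it, so a round uncovers at most one. The true nuisance function will be hidden in the last.

## B Technical Derivations for the Upper Bound

### B.1 Proof of Proposition A.1

Consider a conditional density at mean squared Hellinger distance $x=\mathbb E\int(\sqrt p-\sqrt{p^\star})^2$ from the truth. By Markov's inequality for the square root of the likelihood ratio, it has likelihood at least that of the truth with probability at most $e^{-kx/2}$. A union bound therefore gives, with probability at least $1-\beta/8$,

$$\mathbb E_{\rm src}\,\mathsf h(X)^2\le CL_m/n,\qquad\mathbb E_{\rm src}(\sqrt{\widehat w}-\sqrt{w^\star})^2\le CL_w/n.\tag{5}$$

Here $\mathsf h(x)$ is the Hellinger distance between the fitted and true score densities at $x$. For the second bound, write $\sqrt w=\sqrt f/\sqrt{1-f}$ with $f=w/(1+w)$, and use $1-f\ge1/(1+B)$. Since $w^\star\le B$, both bounds also hold under the target and mixed laws, with larger constants.

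Let $\|\cdot\|_2$ be the $L_2$ norm under the law of $U$. In both columns of the table,

$$F(\theta)=G_0(\theta)+\mathbb E[a^\star h^\star(U)],\tag{6}$$

$$|\mathbb E[Zh(U')]-\mathbb E[a^\star h(U)]|\le C\delta\|h\|_2,\qquad\mathbb Eh(U')^2\le C\|h\|_2^2.\tag{7}$$

In the left column these follow from the definition of $w^\star$. In the right column, the mixed law has density $(1+w^\star)/2$ relative to the source law, and $w^\star-\widehat w=(1+w^\star)(1+\widehat w)h^\star$. This gives (6). The difference in (7) equals $\mathbb E_{\rm src}[(\widehat w-w^\star)(1+\widehat w)m^\star h]$, which is controlled by (5).

*Part (a).* View $F$ and $G_0$ as measures. By (5) and Minkowski's inequality, $|\sqrt{F(I)}-\sqrt{G_0(I)}|\le C\delta$ for every interval $I$. Hence

$$G_0(I)/2-C\delta^2\le F(I)\le2G_0(I)+C\delta^2,\qquad\sup|F-G_0|\le C\delta.\tag{8}$$

For $[0,b]$-valued functions that are nondecreasing in $\theta$, the expected uniform deviation of an average of $k$ i.i.d. terms is at most $4b/\sqrt k$. This standard bound is equation (103) of Anonymous (2026). Thus $\sup|G-G_0|\le Cn^{-1/2}$ except with probability $\beta/8$.

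For small $c_0$, (8) gives $G(\infty)>1-\alpha/2$, so all candidate thresholds are finite. Continuity of $G_0$ gives $|G_0(\theta_j)-j\eta|\le Cn^{-1/2}$. The increment bounds follow from (8) when $C_2$ is large. Also $F(\theta_J)\ge1-3\alpha/4$ for small $c_0$, which forces $j^\star+6\le J$ once $28\eta<\alpha/4$.

*Part (b).* We have $\sup_\theta|\widehat m(\theta,x)-m^\star(\theta,x)|\le\mathsf h(x)$ and $|\widehat w-w^\star|\le2\sqrt B\,|\sqrt{\widehat w}-\sqrt{w^\star}|$. These envelopes do not depend on $\theta$. Markov's inequality and (5) give (b), except with probability $\beta/8$.

*Part (c).* Condition on folds 1 and 2. For a fixed threshold, function $h$ and sign $\sigma$, let

$$\zeta_i=\sigma\{Z_ih(U_i')-a^\star(U_i)h(U_i)\}-h(U_i)^2/2 .$$

These variables are i.i.d. and bounded. By (7), $\mathbb E\zeta_i\le C\delta^2-\|h\|_2^2/4$ and $\mathbb E\zeta_i^2\le C\|h\|_2^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbb Ee^{c\zeta_i}\le e^{C\delta^2}$ for a small constant $c$. Therefore

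$$\mathbb P\Big\{k^{-1}\sum_i\zeta_i>\tau_0/2\Big\}\le\exp\{k(C\delta^2-c\tau_0/2)\}.$$

There are at most $2\sqrt n\,e^L$ choices. Since $n\tau_0=C_1(L+\sqrt n)$, their total failure probability is at most $\beta/8$ for large $C_1$. □

### B.2 Proof of Proposition A.2

We use the following sampling lemma (Clarkson, 1995; Calafiore and Campi, 2005).

**Lemma B.1.** *Let $S_1,\dots,S_{N+1}$ be i.i.d. closed convex subsets of $\mathbb R^k$ containing a common point of $[0,A]^k$. The projection of a fixed $z$ onto $S_1,\dots,S_N$ lies outside $S_{N+1}$ with probability at most $k/(N+1)$.*

*Proof.* Let $O$ be the convex set of points of $[0,A]^k$ that are strictly closer to $z$ than its projection onto all $N+1$ constraints. By Helly's theorem, at most $k$ constraints already have an intersection disjoint from $O$. Removing any other constraint leaves the projection unchanged. Exchangeability finishes the proof. □

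Since $\tau\ge\tau_0$ and $\lambda\ge1$, Proposition A.1(c) gives $a^\star\in S(q)$ for every $q$. Rounding changes $D_a(h)$ and $|h|^2$ by at most $C/n$ for $a\in[0,A]^k$. Hence $a^\star\in\bar S(\bar h)$ for every $h$ as well.

By Lemma B.1 and Markov's inequality, each round of Schedule II or III has the following property, except with probability $n^{-3}$:

$$\text{the projection violates a fresh constraint from that round with probability at most }n^5/M.\tag{9}$$

Both $\kappa$ and $\Lambda$ are at most $Cn$, so the round counts below are at most $Cn$. We may therefore assume (9) in every round.

In Schedules I and II, each projection is onto a convex set containing $a^\star$. Hence $\|z'-a^\star\|^2\le\|z-a^\star\|^2-\|z'-z\|^2$, and

$$\sum_{\rm rounds}\|z'-z\|^2\le\bar\varepsilon^{\,2}.\tag{10}$$

Because $\lambda|h^\star|^2\le C\tau$, the bound $\Phi(a)\le C\tau$ implies (3).

*The case $\kappa\le1$.* Here $|D_{a^0}(h^\star)|\le|D_{a^\star}(h^\star)|+\bar\varepsilon|h^\star|\le C\tau$.

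*Schedule I.* If $\Phi(z)>\tau$, then

$$\sigma_z\langle z'-z,h_z\rangle>(\tau+\lambda|h_z|^2)/2\ge(\tau/\delta)\|h_z\|.$$

So $\|z'-z\|>\tau/\delta$. By (10), the schedule stops within $\kappa+1\le2\kappa$ rounds.

*Schedule II.* Put $\Phi_s(x)=\mathbb E\,\Phi(x+2^s\lambda\xi)$. Convexity gives $\Phi\le\Phi_s\le\Phi_{s+1}$.

Let $\Xi$ be the largest value of $|\langle\xi,h\rangle|/\|h\|$ over $h\in\mathcal H$, with $0/0=0$. The maximum of at most $e^L$ squared standard normals has mean at most $6L$. Thus $\mathbb E\Xi^2\le6L/k\le C\delta^2$, and

$$Q_s(\xi):=\max_h\{2^s\lambda|\langle\xi,h\rangle|-\lambda|h|^2/2\}\le4^s\lambda\Xi^2/2,\qquad\mathbb EQ_s\le C4^s\tau .$$

Fix a round and put $x'=(1-t)x+tz'$. This point is within $b_s$ of the segment $[x,z]$. The query centers have spacing at most $A/n$, while $b_s\ge1/(4\sqrt{2n})$. So $x'$ is within $2b_s$ of some query center $y$.

The likelihood ratio of $x'+2^s\lambda\xi$ relative to $y+2^s\lambda\xi$ has second moment

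$$\exp\Big\{\frac{k\|x'-y\|^2}{4^s\lambda^2}\Big\}\le\exp\Big\{\frac{L}{4\Lambda}\Big\}\le M^{1/4}.$$

Let $q=x'+2^s\lambda\xi$ with a fresh $\xi$. By (9) and Cauchy–Schwarz,

$$\mathbb P_\xi\{z'\notin S(q)\}\le\{M^{1/4}(n+1)n^5/M\}^{1/2}\le n^{-1/2}\le\tau.\tag{11}$$

The function $\ell_q(a)=\sigma_qD_a(h_q)-\lambda|h_q|^2$ is affine, lies below $\Phi$, and equals $\Phi$ at $q$. Therefore

$$\Phi(q)\le(1-t)\,\Phi(x+2^s\lambda\xi)+t\,\ell_q(z'+2^s\lambda\xi).$$

If $z'\in S(q)$, then $\ell_q(z'+2^s\lambda\xi)\le\tau/2+Q_s(\xi)$. In any case it is at most $C+Q_s(\xi)$, since $z'\in[0,A]^k$. Taking expectations and using (11), we obtain a constant $C_3$ such that

$$\Phi_s(x')\le(1-t)\Phi_s(x)+t\,C_34^s\tau.\tag{12}$$

By (10), at least half of the rounds of stage $s$ have $\|z'-z\|^2\le2\bar\varepsilon^{\,2}/T_s$. The values of $t$ in this stage thus sum to at least

$$\frac{T_s}2\min\Big\{1,\frac{b_s\sqrt{T_s}}{\sqrt2\,\bar\varepsilon}\Big\}\ge2 .$$

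Since $e^{-2}<1/7$, (12) shows that a stage starting with $\Phi_s(x)\le8C_34^s\tau$ ends with $\Phi_s(x)\le2C_34^s\tau$. This gives the starting bound for stage $s-1$.

In the first stage, $4^s\ge\kappa$. Proposition A.1(b,c) gives

$$\Phi_s(a^0)\le\frac\tau2+\frac{\mathbb E(\bar\varepsilon+2^s\lambda\Xi)^2}{2\lambda}\le\frac\tau2+\kappa\tau+C4^s\tau\le8C_34^s\tau,$$

after enlarging $C_3$. Hence the output satisfies $\Phi(x)\le2C_3\tau$. Finally, $\bar\varepsilon/b_s=2^{2-s}\sqrt{\kappa\Lambda}$, so $\sum_sT_s\le C(\kappa\Lambda)^{1/3}$.

*Schedule III.* Minimizing $E_v/W_t(v)$ selects one of the distinct rounded vectors of $\mathcal H$ with probability proportional to $W_t$. By (9), their total weight grows in each round by a factor of at most $1+M^{1/2}n^5/M\le2$. It starts at most $e^L$.

If $\bar S(\bar h^\star)$ is violated in $j$ of the $T$ rounds, then $M^{j/2}\le e^L2^T$. Therefore

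$$j\le\frac{2L+2T\log2}{\log M}\le\frac T4 .$$

In every other round, $|D_{a_t}(h^\star)|\le\tau+|h^\star|^2+C/n\le C\tau$. □

### B.3 Proof of Theorem 3.1

For the first claim, take $\tau=\tau_0+C_4\delta\varepsilon g(r)$. Then $\kappa\le(C_1/C_4)^2\max\{r,r^3/\Lambda\}$. For large $C_4$, either $\kappa\le1$, or one of Schedules I and II needs at most $\lfloor r/2\rfloor\le r-1$ rounds.

For the second claim, take $\tau=\tau_0$ and Schedule III. The depth, including the pilots, is at most $1+\lceil16\Lambda\rceil\le18\Lambda$. In both cases a round uses at most $2NJ\le M$ refits.

Put $\eta=C_5\tau$ with $C_5\ge C_2$ large. If $\eta>c_0$, returning $+\infty$ proves the claim. Otherwise, the conclusions of Propositions A.1 and A.2 hold at all thresholds on an event $\mathcal G'$ of probability at least $1-3\beta/4$. This event does not involve the $V_i$.

By (6), the error of the estimate (2) is

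$$(G-G_0)+\{D_{a^\star}(h^\star)-D_a(h^\star)\}+\{\langle a^\star,h^\star\rangle-\mathbb E[a^\star h^\star]\}+\frac1k\sum_ia_i\{V_i-f^\star(U_i)\}.$$

On $\mathcal G'$, the first two terms have absolute value at most $C\tau$ for at least three quarters of the list. The third term is common to the list and is centered, with variance at most $A^2/k$.

The fourth term is also centered with variance at most $A^2/k$, conditionally on the $U_i$, the other folds and the randomization in Step 2. By Chebyshev's and Markov's inequalities, its absolute value exceeds $y$ for a quarter of the list with probability at most $4A^2/(ky^2)$. Thus, given folds 1 and 2,

$$\mathbb P\big(\mathcal G'\cap\{|\widehat F_j-F(\theta_j)|>C\tau+y\}\big)\le\frac C{ny^2}.$$

Choose $C_5$ so that $C\tau\le\eta/4$. Apply this bound with $y=(j^\star-j)\eta/4$ for each $j<j^\star$, and with $y=\eta/4$ for $j=j^\star+6$. The failure probabilities sum to at most $C/(n\eta^2)$, which is at most $\beta/4$ for large $C_5$.

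Outside these failures, Proposition A.1(a) gives $\widehat F_j<1-\alpha+\eta/2$ for all $j<j^\star$, and $\widehat F_{j^\star+6}\ge1-\alpha+\eta$. The selected index lies between $j^\star$ and $j^\star+6$. Hence $1-\alpha\le F(\widehat\theta)\le1-\alpha+28\eta$. □

## C Technical Derivations for the Lower Bound

### C.1 Two Lemmas

The first lemma is a standard second-moment bound.

**Lemma C.1.** *Draw $N$ objects independently from $\nu$, and replace a uniformly chosen one by a draw from $\nu'$. Put $\chi=\mathbb E_\nu(d\nu'/d\nu)^2$.*

*(a) The list is within total variation distance $\sqrt{\chi/N}$ of $\nu^{\otimes N}$.*

*(b) A rule that sees the list and names at most $Q$ positions names the replaced one with probability at most $\sqrt{Q\chi/N}$.*

*Proof.* Let $p_i$ be $d\nu'/d\nu$ evaluated at object $i$. The list has likelihood ratio $N^{-1}\sum_ip_i$, whose variance is at most $\chi/N$. This proves (a). The probability in (b) is $\mathbb E_{\nu^{\otimes N}}[N^{-1}\sum_{i\text{ named}}p_i]$. Apply Cauchy–Schwarz. □

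The second lemma allows us to handle arbitrary objectives.

**Lemma C.2.** *For nonempty $E\subseteq\{\pm1\}^D$, let $p(\psi)$ be the probability that a member of a cloud with center $\psi$ lies in $E$. Put $Y_E=\sqrt{-\log p}$. Under any product law for $\psi$,*

$$\mathbb P\{|Y_E-\mathbb EY_E|>y\}\le2\exp\{-y^2/(256\rho^2)\}.$$

*Proof.* If $E$ is the whole cube, then $Y_E\equiv0$. Otherwise $Y_E>0$ everywhere.

Put $\pi=(1+\rho)/2$ and $q_u=\mathbb P\{\phi(u)=\psi(u)\mid\phi\in E,\psi\}$. Let $\psi^u$ be $\psi$ with coordinate $u$ flipped. Then

$$\frac{p(\psi^u)}{p(\psi)}=q_u\frac{1-\pi}\pi+(1-q_u)\frac\pi{1-\pi}=1-\frac{4\rho(q_u-\pi)}{1-\rho^2}.$$

Since $\rho\le1/2$, this ratio lies in $[1/3,3]$. Its logarithm therefore has absolute value at most $16\rho|q_u-\pi|$.

Conditioning the product law of $\phi$ on $E$ costs relative entropy $Y_E(\psi)^2$. Superadditivity of relative entropy and Pinsker's inequality give $2\sum_u(q_u-\pi)^2\le Y_E(\psi)^2$. Hence

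$$\sum_u\{Y_E(\psi^u)-Y_E(\psi)\}^2\le\frac{\sum_u\{Y_E(\psi^u)^2-Y_E(\psi)^2\}^2}{Y_E(\psi)^2}\le128\rho^2 .$$

We now use Theorem 6.7 of Boucheron et al. (2013). If $Y$ is a function of independent variables, $Y_u$ is its infimum over the $u$th variable, and $\sum_u(Y-Y_u)^2\le v$, then $\mathbb P(Y-\mathbb EY>y)\le e^{-y^2/(2v)}$. Apply this to $\pm Y_E$. □

### C.2 Proof of Proposition A.3

All runs below share the same data and internal randomization. We repeatedly use one fact: a minimizer that lies in a subclass is also the answer for that subclass.

The *full run* uses the full classes. The *ideal run* deletes active clouds $j+1,\dots,K$ from both classes during round $j$. The *$l$th modified run* deletes active cloud $l$ from the simple class only, in all rounds.

*The simple learner.* Condition on the data, the randomization, the inactive clouds, and active clouds $1,\dots,j-1$. This fixes the round-$j$ objectives of the ideal run. Since $H$ is symmetric, the centers $\psi_j,\dots,\psi_K$ have a common conditional marginal law, which is a product over cells. Given their centers, the members keep their original laws.

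Fix one objective for the simple learner. Rank each $\phi\in\{\pm1\}^D$ by the better of the candidates $\pm d\phi$. This gives initial segments $\emptyset=E_0\subset E_1\subset\cdots$, each adding one pair $\pm\phi$, and ending with the whole cube. Let $i\ge1$ be the first index with $\mathbb EY_{E_i}\le y_j-\Gamma/2$, where the expectation is under the common marginal law.

By Lemma C.2 and the choice of $\rho$, a deviation exceeding $\Gamma/4$ has probability at most $2M^{-4}$. Outside at most $K$ such events,

$$Y_{E_i}(\psi_j)\le y_j-\Gamma/4,\qquad Y_{E_{i-1}}(\psi_l)\ge y_j-3\Gamma/4\ge y_l+\Gamma/4\quad(l>j).$$

The second statement is not needed when $i=1$.

For every $l$, we have $y_l\Gamma/4\ge L/(64K)\ge4\log M$. Thus active cloud $j$ misses $E_i$ with probability at most

$$\exp\{-N_je^{-(y_j-\Gamma/4)^2}\}\le e^{-M^4/2}\le2M^{-4}.$$

Each later active cloud $l$ meets $E_{i-1}$ with probability at most $N_le^{-(y_l+\Gamma/4)^2}\le M^{-4}$.

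If cloud $j$ meets $E_i$ and no later cloud meets $E_{i-1}$, then deleting the later clouds does not change the answer. A union bound shows that, except with probability $5K^2M^{-3}$:

**(i)** every simple-learner objective of the ideal run has the same answer over the full class.

*The complex learner.* Give each function in the complex class one uniformly chosen representation $(v_1,\dots,v_K)$, recording the clouds used. Each answer then names one cloud in each slot.

Fix $l$, and condition on the data, the randomization and all other slots. The inactive clouds of slot $l$ keep their original law. The coordinates of $\psi_l$ are independent. They are fair except at the $n$ cells of the complex nuisance's sample, where their means have absolute value at most $d'\omega/(1-d')\le2d'\omega$.

Lemma C.1 therefore applies to the clouds of slot $l$, with

$$\chi\le(1+4d'^2/K)^n\le e^{L'/(25K)}.$$

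The $l$th modified run does not depend on which cloud of this slot is active, and it names at most $rM\le M^2$ clouds there. Since $L'/K\ge L$, it names the active one with probability at most $M\sqrt{\chi/N'}\le M^{-4}$. So, except with probability $KM^{-4}$:

**(ii)** for every $l$, the $l$th modified run never names active cloud $l$.

*Induction.* Assume (i) and (ii). Suppose the full and ideal runs agree before round $j$, so their round-$j$ objectives agree. By (i), their simple-learner answers agree too.

For each $l>j$, all simple-learner answers so far survive deletion of cloud $l$. The full run therefore equals the $l$th modified run through round $j$. By (ii), its complex-learner answers have representations avoiding all active clouds $l>j$. These answers lie in the ideal class, so the two runs agree in round $j$.

Since $r<K$, no answer requires active cloud $K$. As $K\le n\le M^{1/10}$, the total failure probability is below $0.01$. □

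### C.3 Proof of Theorem 4.1

Let $\sigma$ be a fair sign. For each of the three terms in the bound, we construct a random instance with $\sigma\Delta\ge\gamma$, where $\gamma$ has the order of that term.

Set $\widehat\sigma=+1$ if $\widehat\theta<1-\alpha$, and $\widehat\sigma=-1$ otherwise. By (4) and monotonicity of $F$, the events $\widehat\sigma\ne\sigma$ and $\sigma\Delta\ge\gamma$ together imply

$$|F(\widehat\theta)-(1-\alpha)|\ge\min(\alpha,1-\alpha)\,\gamma .$$

It suffices to show that they occur together with probability at least $0.4$. Averaging then supplies a fixed instance, and the largest of the three terms gives the theorem.

*The term $n^{-1/2}$.* Take $b_w\equiv1/2$ and $b_m\equiv\sigma/(10\sqrt n)$, with both signs in $\mathcal M$. Under either sign, the source marks are within total variation distance $\frac12\sqrt{e^{1/100}-1}<0.06$ of fair signs. Hence $\mathbb P(\widehat\sigma\ne\sigma)\ge0.44$.

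*The term $\delta^2$.* We may assume that $L$ exceeds a large constant, since otherwise $\delta^2\le Cn^{-1/2}$.

Draw $\lfloor e^{L/4}\rfloor$ independent uniform sign vectors $\phi$, and let both classes consist of the functions $\pm d\phi$. Choose one vector $\phi^\star$ uniformly, and put $b_w=d\phi^\star$ and $b_m=\sigma d\phi^\star$. Then $\sigma\Delta=d^2$.

Marginally, the marks are independent fair signs. Given the marks, Lemma C.1(a) applies with $\chi=(1+d^2)^{2n}\le e^{L/50}$. So the data and the classes together are within distance $0.01$ of a law that does not depend on $\sigma$. This suffices for large $D$.

*The term $\delta\varepsilon g(r)$.* Let $r\le\Lambda/1000$. If $r+1>L'/L$, this term is at most $\sqrt2\,\delta^2$ and is already covered. Otherwise use the construction of Appendix A.2.

Define the instance by deleting active cloud $K$ and inserting one independent uniform sign vector $\phi^\star$. The simple class gains $\pm d\phi^\star$, and slot $K$ gains the argument $\rho\phi^\star$. The true simple and complex nuisance functions are

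$$\sigma d\phi^\star\qquad\text{and}\qquad d'H(\psi_1,\dots,\psi_{K-1},\rho\phi^\star).$$

Assumption 2.1 holds. By the law of large numbers, as $D\to\infty$,

$$\sigma\Delta\to dd'\rho\sin\omega\cos^{K-1}\omega\ge0.4\,dd'\rho/\sqrt K\ge c\,\delta\varepsilon g(r)$$

in probability. Take $\gamma$ to be half of the limit.

We couple this instance to the reference experiment. Start from that experiment, choose a member of active cloud $K$ uniformly, and redraw it, calling the result $\phi^\star$. Its coordinates are conditionally independent. At a cell $u$ of the simple nuisance's sample with mark $z$, its mean is $\rho\psi_K(u)+\sigma dz$. At every other cell its mean is $\rho\psi_K(u)$.

Discarding $\psi_K$ and the other members of its cloud gives exactly the instance above, together with its data. We check this cell by cell.

- At a cell of the simple nuisance's sample, $\psi_K(u)$ is a fair sign independent of $z$. So $(\phi^\star(u),z)$ has law $\{1+\sigma d\phi^\star(u)z\}/4$, independently of the remaining clouds.
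- At a cell of the complex nuisance's sample, $\mathbb E[\psi_K(u)\mid\phi^\star(u)]=\rho\phi^\star(u)$. Since $H$ is affine in its last argument, the mark has the required conditional mean.
- At an unobserved cell, $\phi^\star(u)$ is an independent fair sign.

Apply Lemma C.1(a) to the members of active cloud $K$, conditionally on everything else. Here $\chi=\{1+d^2/(1-\rho^2)\}^n\le e^{L/75}$, while $N_K=\lfloor e^{L/16}\rfloor$. The redrawing therefore changes the joint law of the data and clouds by less than $0.01$ in total variation. The conclusion of Proposition A.3 still holds with probability at least $0.98$.

The classes of the instance lie between the full classes and the classes with active cloud $K$ deleted. On the event just described, the procedure therefore gives the same output as it would with that cloud deleted. The latter output depends only on the data, the internal randomization and the remaining clouds. Their joint law does not depend on $\sigma$.

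Thus $\mathbb P(\widehat\sigma\ne\sigma)\ge0.48$ given distinct cells. Letting $D$ be large completes the proof. □
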